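\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\Dtest}{\mathcal{D}_{\mathrm{test}}}
\newcommand{\Ltest}{\mathcal{L}_{\mathrm{test}}}
\newcommand{\LHR}{\mathcal{L}_{\mathrm{HR}}^{\mathcal{N},\alpha,r}}
\newcommand{\U}{\mathcal{U}_{\mathcal{N},\alpha,r}}

\title{The Holistic Robustness Certificate: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bennouna, Lucas and Van Parys showed that their holistic robust (HR) loss bounds the test loss of all models at once, with probability $1-e^{-rn+O(1)}$, even under poisoning and evasion attacks.
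Their proof combines large deviations on a space of measures with Strassen's theorem, convex duality and a minimax theorem.
We prove the same certificate using only Jensen's inequality and a count of histograms.
The proof writes down one distribution which witnesses that the test distribution lies in the HR ambiguity set.
It also yields a strictly larger exponent.
Finally, we give a finite sample version with an explicit constant, and show by example that the constant stated in the original appendix needs a correction.
\end{abstract}

\section{Introduction}

A robustness certificate is a quantity, computed from training data, which bounds the loss of a model at deployment.
The certificate of \citet{blv} is the worst expected loss over an ambiguity set around the observed data.
It accounts for three discrepancies between training and testing.

\paragraph{Evasion.} Every test point may be displaced by a vector from a set $\cN'$. The learner guards against a slightly larger set $\cN$.

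\paragraph{Poisoning.} A fraction $\alpha'$ of the training points may be replaced arbitrarily. The learner guards against a slightly larger fraction $\alpha$.

\paragraph{Statistical error.} Only $n$ points are sampled. The learner allows for this with a Kullback--Leibler (KL) radius $r$.

\medskip
The main theorem of \citet[Theorem 4.1]{blv} states that the certificate fails with probability at most $e^{-rn+O(1)}$, however rich the model class.
Its proof surrounds each discrepancy with a ball of distributions and chains these balls together, which takes three lemmas.
Their Lemma C.1 merges consecutive transport balls.
Their Lemma C.2 controls statistical error by a finite sample Sanov bound, a covering of the space of probability measures and Strassen's theorem.
The balls then appear in the wrong order, and their Lemma C.3 exchanges two of them through KL duality and a minimax theorem.

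\subsection{Contributions}

We first prove the certificate without these lemmas or the results behind them (Theorem~\ref{thm:main}).
A distribution belongs to the ambiguity set when a suitable intermediate distribution exists, and we give a formula for one.
Checking it takes one coupling and Jensen's inequality.
The only probabilistic estimate concerns a histogram with finitely many bins, and we prove it in three lines.
Appendix~\ref{app:proof} contains the entire argument.

Second, we make the $O(1)$ term explicit (Theorem~\ref{thm:finite}).
Our constant involves the covering number of the sample space at radius $\delta/2$, where $\delta$ is the learner's margin.
The explicit constant of \citet[Theorem C.4]{blv} uses radius $\delta$.
We do not recover that constant, because the bound is false with it (Theorem~\ref{thm:radius}).
This correction does not affect the statement of their main theorem.

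\subsection{Related work}

\textbf{Distributionally robust optimization.}
The HR ambiguity set comes from \citet{holistic}.
Their guarantee (through their Lemma B.1) and that of \citet[Theorem B.3]{smoothed} for smoothed KL balls rely, like \citet{blv}, on the covering bound of \citet[Exercises 4.5.5 and 6.2.19]{dz}.
\citet{srwdro} state a Wasserstein analogue with the same form of constant.
\citet{birrell} prove two-sided bounds for related ambiguity sets, which depend on the complexity of the loss class.
We know of no earlier proof of the HR certificate that avoids covering a space of measures.

\textbf{Partitions and histograms.}
Our tools are classical.
Reducing to a finite partition, and reweighting a distribution cell by cell, is a standard route to Sanov's theorem \citep{gor,csiszar}.
\citet{xu} use partitions of the sample space to obtain generalization bounds.
Our count of histograms is the method of types \citep[Chapter 11]{ct}.
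Mixing a histogram with a reference distribution appears in density estimation \citep{barron} and in the multinomial bounds of \citet{agrawal} and \citet{guo}.
Lemma~\ref{lem:mgf}, which we need only for the explicit constant, is Agrawal's inequality.
What we add is the choice of witness: it has the evasion attack built in, and its mixing weight is paid for by the unused poisoning budget.

\section{Preliminaries: Corruption and the HR loss}

Let $\cZ$ be a compact subset of a finite dimensional normed space, and write $B(z,\delta)$ for the ball of radius $\delta$ around $z$.
All sets are Borel and all distributions are on $\cZ$.
The loss $\ell(\theta,\cdot)$ is bounded and measurable for each $\theta$ in an arbitrary set $\Theta$.

The clean samples $Z_1,\dots,Z_n$ are independent with distribution $\D$.
The learner sees points $z_1,\dots,z_n\in\cZ$ with empirical distribution $\D_n$.
\emph{Poisoning at level $\alpha'$} means that $z_i\neq Z_i$ for at most $\alpha'n$ indices.
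These indices and their replacements may depend on the whole sample.

\emph{Evasion within $\cN'$} means that the test distribution $\Dtest$ is the law of $Z'$, for some pair $(Z,Z')$ with $Z\sim\D$ and $Z'-Z\in\cN'$ almost surely.
The attacker may choose the law of this pair after seeing the training data and the model $\theta$.
The test loss is $\Ltest(\theta):=\E_{\Dtest}[\ell(\theta,\cdot)]$.

For distributions $\mu$ and $\nu$, let $\KL(\mu,\nu):=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $\KL(\mu,\nu):=\infty$ otherwise. Let
\[
\LP_\cN(\mu,\nu):=\inf_\gamma\ \gamma\{(z,z'):z'-z\notin\cN\},
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$.
The HR ambiguity set and the HR loss are
\begin{align*}
\U(\D_n)&:=\{\nu:\ \LP_\cN(\D_n,\D')\le\alpha\text{ and }\KL(\D',\nu)\le r\text{ for some }\D'\},\\
\LHR(\theta)&:=\sup\{\E_\nu[\ell(\theta,\cdot)]:\ \nu\in\U(\D_n)\}.
\end{align*}
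We call such a $\D'$ a \emph{witness} for $\nu$.
If $\Dtest$ has a witness, then $\LHR(\theta)\ge\Ltest(\theta)$ by definition.

\section{A witness for the test distribution}

We begin with the idea.
A witness must be close to the data in transport and close to $\Dtest$ in divergence.
Cut $\cZ$ into small cells, and replace each clean sample by an attacked test point that originates in the same cell.
The resulting displacement lies in $\cN$.
The resulting distribution differs from $\Dtest$ only in that the cells of origin are weighted by their empirical frequencies $p$ instead of their probabilities $q$.
Its divergence from $\Dtest$ is therefore at most $\KL(p,q)$.

Counting histograms now gives a failure probability of $e^{-rn}$ times a polynomial in $n$.
To remove the polynomial, we use the spare budget $\alpha-\alpha'$ to mix in a little of $\Dtest$ itself.
By convexity this shrinks the divergence by a fixed factor, and the exponential gain absorbs the polynomial.

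\begin{theorem}[Robustness certificate; \citealp{blv}, Theorem 4.1]\label{thm:main}
Let $0\le\alpha'<\alpha\le1$ and $r\ge0$, and let $\cN'$ be a compact subset of the interior of $\cN$.
Under poisoning at level $\alpha'$ and evasion within $\cN'$,
\[
\Pr\big(\LHR(\theta)\ge\Ltest(\theta)\ \ \forall\theta\in\Theta\big)\ge1-e^{-rn+O(1)}.
\]
The $O(1)$ term does not depend on $n$, $\D$, $\Theta$, $\ell$ or the attacks.
\end{theorem}

The original statement says that less than a fraction $\alpha$ of the data is poisoned.
As in the original proof, this means a fixed fraction $\alpha'<\alpha$.

The proof is in Appendix~\ref{app:proof}.
It exhibits one measurable event, determined by the clean histogram, on which $\Dtest\in\U(\D_n)$ for all admissible attacks simultaneously.
For $\alpha<1$ it gives the exponent $r(1-\alpha')/(1-\alpha)$, which exceeds $r$ whenever $r>0$.
The gain vanishes as $\alpha'\uparrow\alpha$, in agreement with the tightness result of \citet[Theorem C.5]{blv}.
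Appendix~\ref{app:finite} treats the explicit constant and is not needed for Theorem~\ref{thm:main}.

\section{Discussion \& Conclusion}

The HR certificate reduces to a statement about one finite histogram.
The reason is that the learner never has to compute the witness, so it may depend on the clean data, the unknown distribution and the attack.
Building the attack into the witness removes the need to compose or reorder balls.
The sample space enters only through the number of cells, which can still be exponential in its dimension.

\appendix

\section{Proof of the certificate}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\cN'$ is compact and interior to $\cN$, we have $\cN'+B(0,\delta)\subseteq\cN$ for some $\delta>0$.
Partition the compact set $\cZ$ into cells $C_1,\dots,C_k$ of diameter less than $\delta$, so that
\begin{equation}\label{eq:cells}
\cN'+(C_j-C_j)\subseteq\cN\qquad\text{for all }j.
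\end{equation}
Let $q_j:=\D(C_j)$. We ignore cells with $q_j=0$, which almost surely contain no clean sample.
Let $J_i$ be the index of the cell containing $Z_i$, and let $p_j:=|\{i:J_i=j\}|/n$.

Fix the sample and the attacks, and let $T_j$ be the law of $Z'$ given $Z\in C_j$. Define
\[
\D':=\lambda\sum_jp_jT_j+(1-\lambda)\Dtest,
\qquad\text{where }\lambda:=\frac{1-\alpha}{1-\alpha'}\in[0,1).
\]

\emph{Transport.}
Pick $i\in\{1,\dots,n\}$ uniformly.
Pair $z_i$ with a draw from $T_{J_i}$ with probability $\lambda$, and with a draw from $\Dtest$ otherwise.
This couples $\D_n$ with $\D'$.
If $z_i=Z_i$, then $T_{J_i}$ is concentrated on $C_{J_i}+\cN'\subseteq z_i+\cN$ by \eqref{eq:cells}.
Hence
\[
\LP_\cN(\D_n,\D')\le1-\lambda(1-\alpha')=\alpha.
\]

\emph{Divergence.}
Let $J$ be the index of the cell containing $Z$, and put $W:=\lambda p_J/q_J+1-\lambda$.
Then $\D'(A)=\E[W\mathbf 1(Z'\in A)]$ for every $A$, so $\D'$ has density $\E[W\mid Z'=\cdot\,]$ with respect to $\Dtest$.
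As $\varphi(x):=x\log x$ is convex and $\varphi(1)=0$,
\[
\KL(\D',\Dtest)=\E\,\varphi(\E[W\mid Z'])\le\E\,\varphi(W)\le\lambda\,\E\,\varphi(p_J/q_J)=\lambda\KL(p,q).
\]
Thus, whatever the attacks,
\begin{equation}\label{eq:key}
\lambda\KL(p,q)\le r\quad\Longrightarrow\quad\Dtest\in\U(\D_n),
\end{equation}
and the certificate then holds for every $\theta$.

\emph{Counting.}
If $\lambda=0$ the premise of \eqref{eq:key} always holds, and if $r=0$ the theorem is trivial. So let $\lambda,r>0$.
A sequence $(j_1,\dots,j_n)$ with histogram $t$ has probability $\prod_iq_{j_i}=e^{-n\KL(t,q)}\prod_it_{j_i}$.
The products $\prod_it_{j_i}$ sum to at most one, so $\Pr(p=t)\le e^{-n\KL(t,q)}$.
There are at most $(n+1)^k$ histograms, and therefore
\[
\Pr\big(\lambda\KL(p,q)>r\big)\le(n+1)^ke^{-rn/\lambda}
=\Big[(n+1)^ke^{-rn(1/\lambda-1)}\Big]\,e^{-rn}.
\]
The bracket is bounded in $n$ because $\lambda<1$.
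\end{proof}

\section{Further details on the finite sample constant}\label{app:finite}

A sharper estimate for the event in \eqref{eq:key} gives a constant that is also independent of $r$.
The following lemma is Theorem I.3 of \citet{agrawal}.
The first inequality in the proof, and the polynomial it leads to, appear there for $k=2$ and in \citet[Theorem 1]{guo} for general $k$.
Both papers evaluate the polynomial using induction. We expand it directly.

\begin{lemma}[\citealp{agrawal}]\label{lem:mgf}
Let $p$ be the histogram of independent draws $J_1,\dots,J_n$ from a positive probability vector $q$ on $k$ points. For $0\le\lambda<1$,
\[
\E\,e^{\lambda n\KL(p,q)}\le(1-\lambda)^{-(k-1)}.
\]
\end{lemma}

\begin{proof}
Put $K(a,b):=\mathbf 1(a=b)/q_a-1$. For $J\sim q$ we have
\begin{equation}\label{eq:kernel}
\E K(J,b)=0,\qquad\E[K(a,J)K(J,b)]=K(a,b),\qquad\E K(J,J)=k-1.
\end{equation}
Write $[n]:=\{1,\dots,n\}$. Since $x^\lambda\le1+\lambda(x-1)$ for $x\ge0$,
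\begin{align*}
e^{\lambda n\KL(p,q)}=\prod_{i=1}^n\Big(\frac{p_{J_i}}{q_{J_i}}\Big)^{\lambda}
&\le\prod_{i=1}^n\Big(1+\frac\lambda n\sum_{h=1}^nK(J_i,J_h)\Big)\\
&=\sum_{S\subseteq[n]}\Big(\frac\lambda n\Big)^{|S|}\sum_{\sigma:S\to[n]}\ \prod_{i\in S}K(J_i,J_{\sigma(i)}).
\end{align*}
If some $i\in S$ lies outside $\sigma(S)$, then $J_i$ occurs only once in the last product, which has mean zero by the first identity in \eqref{eq:kernel}.
Otherwise $\sigma$ permutes $S$.
Its cycles involve disjoint sets of variables, and each contributes a factor $k-1$ to the mean by the other two identities.

A permutation of $s$ elements is built by inserting them one at a time, each either opening a new cycle or following an earlier element.
The sum of $(k-1)^{\#\text{cycles}}$ over these permutations is therefore $\prod_{u=0}^{s-1}(k-1+u)$.
By the binomial series,
\[
\E\,e^{\lambda n\KL(p,q)}
\le\sum_{s=0}^n\binom ns\frac{\lambda^s}{n^s}\prod_{u=0}^{s-1}(k-1+u)
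\le\sum_{s=0}^\infty\frac{\lambda^s}{s!}\prod_{u=0}^{s-1}(k-1+u)
=(1-\lambda)^{-(k-1)}.\qedhere
\]
\end{proof}

Let $m(\cZ,\delta)$ be the least number of balls of radius $\delta$, centered in $\cZ$, that cover $\cZ$.

\begin{theorem}[Finite sample certificate]\label{thm:finite}
Consider poisoning at level $\alpha'<\alpha\le1$ and evasion within any set $\cN'$.
If $\cZ$ has a partition into $k$ cells satisfying \eqref{eq:cells}, then for all $n\ge1$ and $r\ge0$,
\[
\Pr\big(\LHR(\theta)\ge\Ltest(\theta)\ \ \forall\theta\in\Theta\big)
\ge1-\Big(\frac{1-\alpha'}{\alpha-\alpha'}\Big)^{k-1}e^{-rn}.
\]
In particular, if $\alpha'+\delta\le\alpha$ and $\cN'+B(0,\delta)\subseteq\cN$ for some $\delta>0$, this probability is at least
\[
1-(1/\delta)^{m(\cZ,\delta/2)-1}e^{-rn}.
\]
\end{theorem}

\begin{proof}
The derivation of \eqref{eq:key} used no property of $\cN'$ or of the cells other than \eqref{eq:cells}.
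Markov's inequality and Lemma~\ref{lem:mgf}, applied to the at most $k$ cells of positive mass, give
\[
\Pr\big(\lambda\KL(p,q)>r\big)\le(1-\lambda)^{-(k-1)}e^{-rn},
\qquad 1-\lambda=\frac{\alpha-\alpha'}{1-\alpha'}.
\]
For the second claim, note that $1-\lambda\ge\delta$.
Making a cover by balls of radius $\delta/2$ disjoint gives at most $m(\cZ,\delta/2)$ cells with $C_j-C_j\subseteq B(0,\delta)$.
\end{proof}

Under the hypotheses of the second claim, with $0\in\cN'$, \citet[Theorem C.4]{blv} state the lower bound
\begin{equation}\label{eq:claimed}
1-(4/\delta)^{m(\cZ,c\delta)}e^{-rn}
\end{equation}
with $c=1$.
Theorem~\ref{thm:finite} implies it with $c=1/2$.
Our last result shows that no larger $c$ works for all norms.

\begin{theorem}[Tightness of the covering radius]\label{thm:radius}
The lower bound \eqref{eq:claimed} can fail for the Euclidean norm when $c=1$, and for the maximum norm whenever $c>1/2$.
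\end{theorem}

\begin{proof}
Take $\delta=\alpha=1/2$, $\cN=B(0,1/2)$, $r=1$ and $n=3$.
There is no attack, so $\alpha'=0$ and $\cN'=\{0\}$.
In the Euclidean case let $V:=\{0.4\,e_1,\dots,0.4\,e_{256}\}\subset\mathbb R^{256}$, where the $e_j$ are the standard basis vectors.
For the maximum norm let $V:=\{-\rho,\rho\}^8$ with $1/4<\rho<c/2$.
In both cases $V$ consists of $256$ points of norm less than $c\delta$, at pairwise distances greater than $\delta$.

Let $\D=\Dtest$ be uniform on $\cZ:=V\cup\{0\}$.
Let $\Theta$ consist of the subsets of $\cZ$, with $\ell(\theta,z):=\mathbf 1(z\in\theta)$.
Since $m(\cZ,c\delta)=1$, the bound \eqref{eq:claimed} equals $1-8e^{-3}>0.6$.

Suppose that all three samples lie in $V$, and let $\theta$ be the set of unsampled points of $V$.
Then $\Ltest(\theta)\ge253/257>0.98$.
Take any $\nu\in\U(\D_n)$ with witness $\D'$, and put $a:=1-\D'(\theta)$ and $b:=1-\nu(\theta)$.
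Every point of $\theta$ is farther than $\delta$ from every sample, so $\D'(\theta)\le\LP_\cN(\D_n,\D')\le1/2$, that is, $a\ge1/2$.
The log-sum inequality gives
\[
1\ge\KL(\D',\nu)\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}\ge\frac12\log\frac1b-\log2.
\]
Hence $b\ge e^{-2}/4$, and $\LHR(\theta)\le1-e^{-2}/4<0.97<\Ltest(\theta)$.

The certificate can therefore hold only if some sample equals $0$.
This has probability at most $3/257<0.6$.
\end{proof}

\end{document}
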